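# Lower Bounds and Optimal Rollouts for Cohort-Withholding Spillovers in Staggered Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how precisely a staggered difference-in-differences design can estimate the effect of withholding one adoption cohort on units that never adopt. We use the framework of Tagawa (2026), in which only never-treated units serve as comparisons. We drop overlap and assume bounded means and covariances. Suppose there are $J$ cohorts and $n$ never-treated units, of which $n_0$ remain unexposed at the last date. Exposure may be any function of the numbers of adopted neighbors by cohort that is zero exactly when no neighbor has adopted. For fixed $J$ and $n_0=o(n)$, the smallest worst-case mean squared error that any network, rollout, and estimator can achieve across all cohorts and dates is of order $n^{-1}\{n/(1+n_0)\}^{1/(2^J-1)}$. For binary exposure, we obtain the exact constant when $n_0=0$ or $n_0\to\infty$, and show that some design with $n_0=0$ permits root-$n$ estimation exactly when $J\ge\log_2\log n-O(1)$. For any collection of these effects and any mapping on finitely many neighbor configurations, the same rate holds, up to an additive $1/n$, with $J$ replaced by a computable depth.

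## 1 Introduction

When a policy spills over across network links, a staggered rollout gradually exposes its own comparison group. Comparing the rollout with a world without adoption requires pure controls, meaning units that never adopt and are never exposed. These units may be scarce by the end of the rollout.

Tagawa (2026) allows a more modest counterfactual, in which one cohort is withheld and all other adoption dates stay fixed. A unit with adopted neighbors in several cohorts is exposed under both profiles. The effect for a given cohort and date can therefore be identified without pure controls. Under an overlap assumption, that paper identifies the resulting spillover effect among never-treated units and estimates it at the root-$N$ rate. We ask how far this result can be extended to rollouts that leave few pure controls or none.

A rollout of clinics in three waves illustrates the difficulty. Suppose that each of $n$ never-treated counties eventually lies near a clinic. Counties first reached in wave one must be compared with counties reached later. Those later counties belong to the target population for waves two and three, and the counties reached last have no comparison group. Making the last group small reduces the bias for wave three but raises the variance for wave two. Group sizes of order $n$, $n^{6/7}$, and $n^{4/7}$ balance the three errors at $n^{-3/7}$.

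We show that this balance cannot be improved. Suppose there are $J$ cohorts, only never-treated units serve as comparisons, and zero exposure means that no neighbor has adopted. With $n_0=o(n)$ pure controls and fixed $J$, some cohort's effect has worst-case mean squared error (MSE) at least of order

$$
\frac1n\left(\frac{n}{1+n_0}\right)^{1/(2^J-1)}. \tag{1.1}
$$

The bound holds for every network, every joint law of adoption dates, and every estimator. Root-$n$ estimation for all of a fixed number of cohorts therefore requires a nonvanishing share of pure controls.

Under bounded means and covariances, we construct designs that attain (1.1) for all cohorts and dates. The construction covers every such mapping that depends on the numbers of neighbors in each cohort. For binary exposure, we find the exact constant when $n_0=0$ or $n_0\to\infty$. We also show for binary exposure that about $\log_2\log n$ cohorts are necessary and sufficient for a design without pure controls to reach the root-$n$ rate.

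The best exponent is also attained by a simple randomized rollout. Consider binary exposure on any regular network of $N$ units whose degree is at least $3\log N$ and at most $N^{o(1)}$, and a rollout that leaves about one pure control in expectation. Independent adoption attains the best exponent if the hazard doubles each period. With a constant hazard, the MSE is at least of order $N^{-1+1/J}$.

Finally, we allow any collection of cohorts and dates and any mapping on a finite set of neighbor configurations. An elimination procedure assigns a depth to the problem, and the depth replaces $J$ in (1.1), up to an additive $1/n$.

### Related literature

Aronow and Samii (2017) formulate interference through exposure mappings, and Callaway and Sant'Anna (2021) index staggered effects by cohort and date. Butts (2024) and Xu (2026) study difference-in-differences with interference. The closest paper is Tagawa (2026), from which we take the estimand, the withholding scenario, the parallel trends assumption, and the estimator. That paper assumes overlap and gives no lower bounds. Our results do not contradict its theorems. Its simulations and application use the scenario without adoption and are not affected.

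Khan and Tamer (2010) show that limited overlap can slow convergence for a given distribution. Haneuse and Rotnitzky (2013) study interventions that modify the received treatment and require the modified treatment to lie in the observed support. We minimize over all distributions of exposure with a given number of pure controls. The loss that remains comes from using the same units as targets for one cohort and as comparisons for another.

Xiong et al. (2024) optimize staggered rollouts for effects that are common across calendar dates. Cortez, Eichhorn, and Yu (2022) use rollouts to extrapolate polynomial outcome models under interference. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk over designs and estimators in network experiments. Our effects may vary freely over time, and their target exposures are generated by the rollout itself. To our knowledge, the rate (1.1) is new in this literature.

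The recursion behind the exponent is known. Perchet et al. (2016) obtain the same recursion, and a $\log\log$ threshold, for the batch sizes of a bandit policy; see also Gao et al. (2019). Our contribution is to show that cohort withholding forces this recursion on every design, to attain the resulting bound, and to determine the length of the recursion for general mappings.

Section 2 describes the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 treats general collections of effects.

## 2 Setup

### 2.1 Framework

There are $N$ units, observed at dates $t=0,\dots,J$. Unit $i$ adopts at date $G_i\in\{1,\dots,J,\infty\}$ and remains treated afterward. Date $0$ is the common baseline. Write $\mathbf G=(G_1,\dots,G_N)$.

Each unit has a fixed set of neighbors that excludes itself. Its *configuration* is $Z_i=(Z_{i1},\dots,Z_{iJ})$, where $Z_{ig}$ counts its neighbors in cohort $g$. Let $z^{-g}$ denote the configuration $z$ with coordinate $g$ set to zero.

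An exposure mapping consists of functions $\phi_t(z)$ that depend only on $z_1,\dots,z_t$, with $\phi_0\equiv0$. The realized exposure and the exposure with cohort $g$ withheld are

$$
H^1_{it}=\phi_t(Z_i),\qquad H^{0,g}_{it}=\phi_t(Z_i^{-g}).
$$

Potential outcomes are $Y_{it}(g,h)$, and the observed outcome is $Y_{it}=Y_{it}(G_i,H^1_{it})$. Write $\Delta Y_{it}=Y_{it}-Y_{i0}$.

**Assumption 2.1 (Zero state).** For every $t$, $\phi_t(z)=0$ if and only if $z_1=\dots=z_t=0$.

Assumption 2.1 leaves the other states unrestricted. It covers the *binary mapping* $\mathbf 1\{z_1+\dots+z_t>0\}$, the *count mapping* $z_1+\dots+z_t$, full exposure histories, and coarsened indices that keep zero as a separate state.

A *design* $D$ consists of $N$, the network, and a law for $\mathbf G$. Adoption dates may be arbitrarily dependent. The design is *fixed* if $\mathbf G$ is nonrandom. Define

$$
u_t=\mathbb E\,\#\{i:G_i=\infty,\ Z_{i1}=\dots=Z_{it}=0\},\qquad n=u_0>0,\qquad n_0=u_J .
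$$

Thus $n$ is the expected number of never-treated units and $n_0$ is the expected number of pure controls.

### 2.2 Policy effects

A *cell* is a pair $(g,t)$ with $1\le g\le t\le J$. Let $\mathbb E_\infty$ denote expectation for a uniformly selected unit, conditional on that unit never adopting. The target is

$$
\tau(g,t)=\mathbb E_\infty\!\left[Y_{it}(\infty,H^1_{it})-Y_{it}(\infty,H^{0,g}_{it})\right].
$$

This is the effect $\tau^{SP}_\infty(g,t-g)$ of Tagawa (2026) under the scenario that withholds cohort $g$. The cells $(g,g)$ correspond to event time zero.

### 2.3 Model and risk

Let $W_{it}(h)=Y_{it}(\infty,h)-Y_{i0}(\infty,0)$, and fix constants $M,\sigma>0$.

**Assumption 2.2 (Parallel trends).** For every cell $(g,t)$ and state $h$ for which both conditioning events have positive probability,

$$
\mathbb E_\infty[W_{it}(h)\mid H^{0,g}_{it}=h]=\mathbb E_\infty[W_{it}(h)\mid H^1_{it}=h].
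$$

**Assumption 2.3 (Moments).** Almost surely, $|\mathbb E[W_{it}(h)\mid\mathbf G]|\le M$ for all $i,t,h$. For each $t$, the covariance matrix of $(\Delta Y_{it})_{i:G_i=\infty}$ given $\mathbf G$ has largest eigenvalue at most $\sigma^2$.

Assumption 2.2 is the clause of Tagawa's Assumption 3.2 that concerns never-treated units, stated without covariates. Assumption 2.3 allows heterogeneous means and weak spatial dependence.

Let $\mathcal P(D)$ be the set of joint laws of adoption dates and potential outcomes that agree with $D$ and satisfy Assumptions 2.2 and 2.3. The minimax risk in a cell is

$$
R_D(g,t)=\inf_{\widehat\tau}\ \sup_{P\in\mathcal P(D)}\mathbb E_P\{\widehat\tau-\tau(g,t)\}^2 .
$$

The estimator may use the outcomes of all units at all dates, the adoption profile, the design, and $(M,\sigma)$. Throughout, $\kappa=\pi^2\sigma^2/M^2$.

## 3 Lower bounds

Withholding the newest cohort returns each newly exposed unit to the zero state. Under Assumption 2.1,

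$$
H^{0,t}_{it}=0\quad\Longleftrightarrow\quad H^1_{i,t-1}=0. \tag{3.1}
$$

We first derive the consequence of (3.1) for overlap and then its consequence for risk.

### 3.1 Overlap requires pure controls

In this subsection only, let $X_i$ denote predetermined covariates. Tagawa's Assumption 3.4 includes the requirement

$$
\Pr(G_i=\infty,\ H^1_{it}=h\mid X_i=x)>\epsilon \tag{3.2}
$$

for almost every $(x,h)$ under the law of $(X_i,H^{0,g}_{it})$ given $G_i=\infty$.

**Proposition 3.1 (Implied overlap).** *Suppose Assumption 2.1 holds and (3.2) holds in every cell $(g,g)$. Then (3.2) holds at $h=0$ for every $t=1,\dots,J$ and almost every covariate value among never-treated units.*

*Proof.* Suppose that $\Pr(H^1_{i,t-1}=0\mid X_i=x,G_i=\infty)>0$ for almost every $x$. This is true at $t=1$. By (3.1), any set of values $x$ with positive probability then gives a set of pairs $(x,0)$ with positive probability under the counterfactual law in cell $(t,t)$. Hence (3.2) holds at $(x,0)$ for almost every $x$. This also gives the induction hypothesis for the next date. ∎

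Overlap for the withholding scenarios at event time zero thus implies the overlap needed for the never-treated spillover under the scenario without adoption.

### 3.2 Risk without overlap

Without overlap, an effect can still be estimated consistently if few units have unsupported counterfactual states. The next bound measures the cost in one cell.

**Proposition 3.2 (Risk in one cell).** *Fix a design, a cell $(g,t)$, and a set $B$ of states. Let $a$ and $b$ be the expected numbers of never-treated units with $H^1_{it}\in B$ and $H^{0,g}_{it}\in B$, respectively. Then*

$$
R_D(g,t)\ge\frac{\sigma^2(b-a)^2}{n^2(a+\kappa)} .
$$

*If $a=0$, then also $R_D(g,t)\ge M^2b^2/n^2$.*

*Proof.* See Appendix A. ∎

The proof uses homogeneous exposure effects and independent Gaussian errors. These laws satisfy Tagawa's assumptions of no anticipation at the baseline, parallel trends, and transportability wherever their conditional means are defined. Adding those assumptions therefore does not remove any lower bound below.

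**Theorem 3.3 (Lower bound for every design).** *Suppose Assumption 2.1 holds. Every design satisfies*

$$
\max_{1\le g\le J}R_D(g,g)\ \ge\ \frac{\sigma^2}{n}\left(\sqrt L-1\right)^2,
\qquad L=\left(\frac{n+\kappa}{n_0+\kappa}\right)^{1/(2^J-1)} . \tag{3.3}
$$

*If $n_0=0$ and $n\ge\pi^2\kappa$, the bound also holds with $L=(nM^2/\sigma^2)^{1/(2^J-1)}$.*

*Proof.* See Appendix A. ∎

The proof uses the mapping only through (3.1). It therefore also covers unit-specific and weighted mappings with the same zero state.

**Corollary 3.4 (Necessary conditions).** *Suppose Assumption 2.1 holds along a sequence of designs with $n\to\infty$. Write $R=\max_gR_D(g,g)$.*

1. *If $J$ is fixed and $R=O(1/n)$, then $\liminf n_0/n>0$.*
2. *If $n_0=O(1)$ and $R=O(1/n)$, then $J\ge\log_2\log n-O(1)$.*
3. *If $J$ is fixed, $n_0=O(1)$, and $R\le n^{-1+1/(2^J-1)+o(1)}$, then*

$$
u_t=n^{\,1-(2^t-1)/(2^J-1)+o(1)},\qquad t=1,\dots,J-1 .
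$$

*Proof.* See Appendix A. ∎

Part 1 shows that, for fixed $J$, no estimator can extend the root-$N$ theory for all cohorts to a vanishing share of pure controls. Part 3 determines the shape of every rollout that attains the best exponent. To first order, the drop in the logarithm of the unexposed pool must double each period.

**Remark 3.1 (Event-time averages).** Let $\omega_g\ge\omega>0$ be weights determined by the design, such as cohort shares. The minimax risk for $\sum_g\omega_g\tau(g,g)$ is at least $\omega^2$ times the right side of (3.3). The submodel used for cell $(g,g)$ changes outcomes only at date $g$, so the average equals $\omega_g\tau(g,g)$ on that submodel and the same proof applies.

**Remark 3.2 (Effects on adopting cohorts).** The theorem does not extend to Tagawa's total and switching effects for adopters. Take binary exposure and $J\ge2$. Place the adopters in cliques with two units from each cohort. Give half of the never-treated units one neighbor in cohort 1, and the other half one neighbor in cohort 2. Both states are common among never-treated units at date 1. At later dates, every adopter is exposed with or without any one cohort, and every never-treated unit is exposed. The overlap required for the adopters' effects then holds with $n_0=0$.

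**Remark 3.3 (Not-yet-treated comparisons).** Theorem 3.3 relies on the absence of restrictions linking not-yet-treated and never-treated units after the baseline. Suppose instead that there is no anticipation and that parallel trends holds among all untreated units. Then (3.3), with $N$ in place of $n$, holds for the effects of withholding cohort $t$ on the average outcome of all $N$ units at date $t$.

To see this, set $Y_{it}(g,h)=\theta\mathbf 1\{g>t,h=0\}+\varepsilon_{it}$ at date $t$, and let $u_s$ be the expected number of all units that are untreated and unexposed at $s$. The effect is $\theta(u_t-u_{t-1})/N$ and the Fisher information is $u_t/\sigma^2$. Since $u_0=N$ and $u_J=n_0$, the argument in Appendix A is unchanged.

## 4 Estimation

### 4.1 Outcome regression estimator

Consider a fixed design and a cell $(g,t)$. Let $N^1_h$ and $N^0_h$ count never-treated units with $H^1_{it}=h$ and $H^{0,g}_{it}=h$. Let $\widehat m_t(h)$ be the mean of $\Delta Y_{it}$ among never-treated units with $H^1_{it}=h$, and set $\widehat m_t(h)=0$ if there are none. Define

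$$
\widehat\tau(g,t)=\frac1n\sum_{i:G_i=\infty}\{\Delta Y_{it}-\widehat m_t(H^{0,g}_{it})\}. \tag{4.1}
$$

This is Tagawa's outcome regression estimator with a saturated regression and a convention for unobserved states.

**Proposition 4.1 (Error in a fixed design).** *Let $U=\sum_{h:N^1_h=0}N^0_h$. Under Assumptions 2.2 and 2.3,*

$$
\mathbb E\{\widehat\tau(g,t)-\tau(g,t)\}^2\le\frac{\sigma^2}{n^2}\sum_{h:N^1_h>0}\frac{(N^1_h-N^0_h)^2}{N^1_h}+\frac{M^2U^2}{n^2}. \tag{4.2}
$$

*Proof.* See Appendix B. ∎

### 4.2 Optimal fixed designs

For integers $n$ and $n_0$, let $R^*(n,n_0)$ be the infimum of $\max_{g\le t}R_D(g,t)$ over designs with these values. The maximum now includes every event time.

**Theorem 4.2 (Attainment).** *Suppose Assumption 2.1 holds.*

1. *For every mapping and fixed $J$, as $n\to\infty$ with $n_0/n\to0$,*

$$
R^*(n,n_0)\asymp\frac1n\left(\frac n{1+n_0}\right)^{1/(2^J-1)},
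$$

*with constants that depend only on $(J,M,\sigma)$.*

2. *For the binary mapping and fixed $J$, let $n\to\infty$. Suppose either that $n_0=0$, in which case set $\nu=\sigma^2/M^2$, or that $n_0\to\infty$ and $n_0/n\to0$, in which case set $\nu=n_0$. Then*

$$
R^*(n,n_0)=\{1+o(1)\}\,\frac{\sigma^2}{n}\left(\frac n\nu\right)^{1/(2^J-1)} .
$$

3. *For the binary mapping with $J=J_n$, $R^*(n,0)=O(1/n)$ if and only if $J_n\ge\log_2\log n-O(1)$.*

*Each upper bound is attained by (4.1) in a fixed design on an undirected network with degrees at most $J$.*

*Proof.* See Appendix B. ∎

The networks in the proof are disjoint unions of stars. Isolated adopters can be added without changing the effects or the estimator. For fixed $J$, all cohort shares can thus be kept away from zero.

### 4.3 Independent adoption

The schedule in Corollary 3.4 can also be generated by randomization on a given network.

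**Proposition 4.3 (Doubling and constant hazards).** *Fix $J\ge2$ and use the binary mapping on an undirected $d$-regular network with $N\ge2$ and $d\ge3\log N$. Let the $G_i$ be independent with $\Pr(G_i>t)=q_t$ and $q_J=N^{-1/d}$, so that $0.7N\le n\le N$ and $n_0\le1$. Restrict $\mathcal P(D)$ to laws under which potential outcomes are independent of $\mathbf G$. There are constants $c,C>0$, depending only on $(J,M,\sigma)$, such that:*

1. *If $q_t=q_J^{(2^t-1)/(2^J-1)}$, every cell has an estimator with MSE at most $Cd^2N^{-1+1/(2^J-1)}$.*
2. *If $q_t=q_J^{t/J}$, every estimator of $\tau(1,1)$ has worst-case MSE at least $cN^{-1+1/J}$.*

*Proof.* See Appendix B. ∎

In part 1, the hazard $\log(q_{t-1}/q_t)$ doubles each period. Theorem 3.3 remains valid in the restricted model, so this rollout attains the best exponent when $d=N^{o(1)}$. Both rollouts treat the same expected number of units by date $J$. Table 1 compares them.

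**Table 1: Exponent $\gamma$ in the root mean squared error $N^{-\gamma+o(1)}$ when $d=N^{o(1)}$**

| Cohorts $J$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Doubling hazard (best possible) | 1/3 | 3/7 | 7/15 | 15/31 |
| Constant hazard (at most) | 1/4 | 1/3 | 3/8 | 2/5 |

## 5 General collections of effects

A researcher may want only some cells, and the network may permit only some configurations. This section gives the best rate in that setting. Assumption 2.1 is not imposed unless stated.

Let $\mathcal A$ be a nonempty set of cells. Let $\mathcal Z$ be a finite set of configurations that has a nonzero element and is closed under every map $z\mapsto z^{-g}$. Define

$$
\mathcal Z_1=\mathcal Z\setminus\{0\},\qquad
\mathcal Z_{j+1}=\{z\in\mathcal Z_j:\ \phi_t(z^{-g})\in\phi_t(\mathcal Z_j)\ \text{for all }(g,t)\in\mathcal A\}.
$$

Each step removes the configurations with a counterfactual state that no remaining configuration realizes. The *depth* is $k=\sup\{j:\mathcal Z_j\ne\varnothing\}$. It is found in at most $|\mathcal Z|$ steps and is infinite if the sets stabilize before becoming empty.

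Let $R^*_{\mathcal A,\mathcal Z}(n,n_0)$ be the infimum of $\max_{(g,t)\in\mathcal A}R_D(g,t)$ over designs with these values of $n$ and $n_0$ in which all never-treated units have configurations in $\mathcal Z$.

**Theorem 5.1 (Depth determines the rate).** *For integers $n\ge4|\mathcal Z|$ and $0\le n_0\le n/2$,*

$$
\frac1n+R^*_{\mathcal A,\mathcal Z}(n,n_0)\asymp\frac1n\left(\frac n{1+n_0}\right)^{1/(2^k-1)},
$$

*where the exponent is zero if $k=\infty$. The constants depend only on $(|\mathcal A|,|\mathcal Z|,M,\sigma)$. The upper bound is attained by (4.1) in a fixed design.*

*Proof.* See Appendix C. ∎

For a fixed problem of this kind, some design without pure controls permits root-$n$ estimation exactly when the depth is infinite.

**Proposition 5.2 (Two depths).**

1. *Suppose Assumption 2.1 holds, $\mathcal Z\supseteq\{0,1\}^J$, and $\mathcal A$ contains every cell $(g,g)$. Then $k=J$.*
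2. *Let $J\ge2$ and $d\ge1$. Use the count mapping, let $\mathcal Z=\{z:z_1+\dots+z_J\le d\}$, and let $\mathcal A=\{(g,J):1\le g\le J\}$. Then $k=\max\{j:d_j\le d\}$, where*

$$
d_1=1,\qquad d_{j+1}=\left\lceil\frac{J\,d_j}{J-1}\right\rceil .
$$

*Proof.* See Appendix C. ∎

The sequence in part 2 also appears in the Josephus problem (Odlyzko and Wilf, 1991). With two cohorts, it gives $k=1+\lfloor\log_2d\rfloor$. Consider two cohorts, at most four adopting neighbors, and no pure controls. The best root mean squared error is of order $n^{-3/7}$ if only the last date is of interest, and of order $n^{-1/3}$ if all dates are.

## 6 Conclusion

Withholding one cohort at a time weakens the need for pure controls but does not remove it. When zero exposure means that no neighbor has adopted and only never-treated units serve as comparisons, the comparison group for each cohort becomes part of the target for later cohorts. For fixed $J$ and a vanishing share of pure controls, this raises the best attainable MSE by a factor of order $\{n/(1+n_0)\}^{1/(2^J-1)}$. The factor falls quickly with the number of cohorts, but with a bounded number of pure controls only rollouts that shrink the unexposed pool on a doubling schedule attain it. For other collections of these effects, the depth in Section 5 gives the exponent.

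## A Lower bound proofs

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth one-parameter family with constant Fisher information $I$. Let $\lambda$ be a continuously differentiable prior density on a compact interval that vanishes at the endpoints. Then every estimator of the parameter has Bayes MSE at least $\{I+\int(\lambda')^2/\lambda\}^{-1}$.

**Proof of Proposition 3.2.** Let $\varepsilon_{is}$ be independent $\mathcal N(0,\sigma^2)$ variables that are independent of $\mathbf G$. Set all baseline outcomes to zero. For $s\ge1$ and $\theta\in[-M,M]$, let

$$
Y_{is}(\infty,h)=\theta\,\mathbf 1\{s=t,\ h\in B\}+\varepsilon_{is},\qquad
Y_{is}(g',h)=\varepsilon_{is}\quad(g'<\infty).
$$

The conditional mean of $W_{is}(h)$ given $\mathbf G$ depends on neither $i$ nor $\mathbf G$, so Assumption 2.2 holds. Assumption 2.3 holds by construction. The target is $\tau(g,t)=\theta(a-b)/n$.

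The law of $\mathbf G$ does not depend on $\theta$. Given $\mathbf G$, the parameter enters only as the mean of the date-$t$ outcomes of never-treated units with $H^1_{it}\in B$. The Fisher information is therefore $a/\sigma^2$. The density $\lambda(\theta)=M^{-1}\cos^2\{\pi\theta/(2M)\}$ on $[-M,M]$ has $\int(\lambda')^2/\lambda=\pi^2/M^2$. Hence

$$
R_D(g,t)\ge\frac{(b-a)^2}{n^2}\cdot\frac1{a/\sigma^2+\pi^2/M^2},
$$

which is the first claim.

If $a=0$, the data have the same law at $\theta=M$ and $\theta=-M$. The two targets differ by $2Mb/n$, so one of the two MSEs is at least $M^2b^2/n^2$. ∎

**Proof of Theorem 3.3.** Let $R=\max_gR_D(g,g)$ and $r=\sqrt{nR}/\sigma$. Apply Proposition 3.2 to cell $(t,t)$ with $B=\{0\}$. By (3.1), $a=u_t$ and $b=u_{t-1}$. Thus

$$
u_{t-1}-u_t\le r\sqrt{n(u_t+\kappa)} .
$$

Set $y_t=(u_t+\kappa)/(n+\kappa)\in(0,1]$. Then

$$
y_{t-1}\le y_t+r\sqrt{y_t}\le(1+r)\sqrt{y_t}. \tag{A.1}
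$$

Since $y_0=1$, induction gives

$$
y_t\ge(1+r)^{-2(2^t-1)}. \tag{A.2}
$$

At $t=J$, this says $(1+r)^2\ge L$. Because $L\ge1$, (3.3) follows.

Now suppose $n_0=0$ and $n\ge\pi^2\kappa$. The second claim of Proposition 3.2, applied to cell $(J,J)$, gives $u_{J-1}\le r\sqrt n\,\sigma/M$. The condition on $n$ gives $\kappa\le\sqrt n\,\sigma/M$. By (A.2) at $t=J-1$,

$$
n\le(1+r)^{2^J-2}(u_{J-1}+\kappa)\le(1+r)^{2^J-1}\sqrt n\,\sigma/M .
$$

Hence $(1+r)^2\ge(nM^2/\sigma^2)^{1/(2^J-1)}\ge1$, which proves the second statement. ∎

**Proof of Corollary 3.4.** In parts 1 and 2, $r$ is bounded by a constant $\bar r>0$, and (A.2) gives

$$
\log\frac{n+\kappa}{n_0+\kappa}\le2(2^J-1)\log(1+\bar r).
$$

Both claims follow.

For part 3, put $\beta=1/(2^J-1)$ and $\alpha_t=\beta-\log y_t/\log n$. The hypothesis gives $(1+r)^2\le n^{\beta+o(1)}$, so (A.1) yields $\alpha_t\le2\alpha_{t-1}+o(1)$. Also, $\alpha_0=\beta$ and $\alpha_J\to1+\beta=2^J\beta$. Iterating forward from $0$ and backward from $J$ gives $\alpha_t\to2^t\beta$. Thus $u_t+\kappa=n^{1-(2^t-1)\beta+o(1)}$. This diverges for $t<J$, so $\kappa$ can be dropped. ∎

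## B Estimation proofs

Any list of configurations for the never-treated units can be realized by a fixed design. Make each never-treated unit the center of its own star, and give it $z_g$ leaves in cohort $g$. We therefore describe fixed designs by these lists.

**Proof of Proposition 4.1.** Let $m^1(h)$ and $m^0(h)$ be the averages of $\mathbb EW_{it}(h)$ over never-treated units with $H^1_{it}=h$ and $H^{0,g}_{it}=h$. Set empty averages to zero. Then

$$
n\tau(g,t)=\sum_h\{N^1_hm^1(h)-N^0_hm^0(h)\},\qquad
n\widehat\tau(g,t)=\sum_{h:N^1_h>0}(N^1_h-N^0_h)\widehat m_t(h).
$$

We have $\mathbb E\widehat m_t(h)=m^1(h)$. Assumption 2.2 gives $m^0(h)=m^1(h)$ when both counts are positive. The bias is therefore $n^{-1}\sum_{h:N^1_h=0}N^0_hm^0(h)$, which is at most $MU/n$ in absolute value.

The estimator places weight $(N^1_h-N^0_h)/(nN^1_h)$ on each never-treated unit observed in state $h$. By Assumption 2.3, its variance is at most $\sigma^2$ times the sum of squared weights. This gives (4.2). ∎

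**Proof of Theorem 4.2.** The lower bounds in parts 1 and 2 follow from Theorem 3.3 because $L\to\infty$. Necessity in part 3 follows from Corollary 3.4. The upper bound in part 1 follows from Theorem 5.1 and Proposition 5.2(1), with $\mathcal Z=\{0,1\}^J$ and $\mathcal A$ the set of all cells. Their proofs do not use Theorem 4.2.

For the remaining upper bounds, take the binary mapping and $n\ge\nu$. Define

$$
L=(n/\nu)^{1/(2^J-1)},\qquad \widetilde u_t=nL^{-(2^t-1)} .
$$

Then $\widetilde u_0=n$, $\widetilde u_J=\nu$, and $\widetilde u_{t-1}^2/\widetilde u_t=nL$. Set $u_t=\lceil\widetilde u_t\rceil$ for $t<J$ and $u_J=n_0$. This sequence is nonincreasing. For each $s=1,\dots,J$, give $u_{s-1}-u_s$ never-treated units one neighbor in each of the cohorts $s,\dots,J$. Leave the other $n_0$ isolated.

If $g<t$, every never-treated unit exposed at $t$ has a neighbor in cohort $t$. Withholding $g$ changes no exposure, so the effect and its estimator are both zero.

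In cell $(t,t)$, the two counts for each state differ by $u_{t-1}-u_t\le n-u_t$. State $1$ therefore contributes at most $\sigma^2/n$ to (4.2). If $u_t>0$, state $0$ contributes at most $\sigma^2u_{t-1}^2/(n^2\widetilde u_t)$. If $u_t=0$, then $t=J$ and $M^2=\sigma^2/\widetilde u_J$, so the bias term has the same bound. Thus

$$
\mathbb E\{\widehat\tau(t,t)-\tau(t,t)\}^2\le\frac{\sigma^2}n+\left(1+\frac1{\widetilde u_{t-1}}\right)^2\frac{\sigma^2L}n .
$$

In part 2, $L\to\infty$ and $\widetilde u_{t-1}\ge\nu L\to\infty$, which gives the stated constant. In part 3, take $\nu=\sigma^2/M^2$. Then $\widetilde u_{t-1}\ge\nu$, and $L$ is bounded when $J_n\ge\log_2\log n-O(1)$. ∎

**Proof of Proposition 4.3.** Independence gives $n=Nq_J$ and $u_t=nq_t^d$. The degree condition gives $q_J\ge e^{-1/3}>0.7$, and $n_0=q_J\le1$.

*Part 1.* Fix a cell and write $p_g=q_{g-1}-q_g$. Let $\xi_0=q_t^d$ and $\xi_1=1-\xi_0$ be the probabilities of the two realized states. Withholding $g$ changes a unit's exposure with probability

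$$
\delta=(q_t+p_g)^d-q_t^d\le\xi_1 .
$$

Hence $\tau(g,t)=\delta\{\mu(1)-\mu(0)\}$, where $\mu(h)=N^{-1}\sum_i\mathbb EW_{it}(h)$. An unbiased estimator of $\mu(h)$ is

$$
\widehat\mu(h)=\frac1{n\xi_h}\sum_i\mathbf 1\{G_i=\infty,\ H^1_{it}=h\}\Delta Y_{it}.
$$

Its expected conditional variance given $\mathbf G$ is at most $\sigma^2/(n\xi_h)$. Each indicator has variance at most $q_J\xi_h$ and is independent of the indicators at graph distance greater than two. A ball of radius two contains at most $d^2+1$ units. The variance of the conditional mean is therefore at most $(d^2+1)M^2/(n\xi_h)$. It follows that $\delta\{\widehat\mu(1)-\widehat\mu(0)\}$ has MSE at most

$$
\frac{2\{\sigma^2+(d^2+1)M^2\}}n\left(1+\frac{\delta^2}{\xi_0}\right).
$$

Write $q_t=\rho^{2^t-1}$, so that $\rho^{-d}=N^{1/(2^J-1)}$. For $s<J$, we have $p_{s+1}/p_s=x(1+x)$ with $x=\rho^{2^{s-1}}\ge q_J>0.7$. The $p_s$ are therefore increasing, and $q_t+p_g\le q_{t-1}$. Hence

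$$
\delta^2/\xi_0\le(q_{t-1}^2/q_t)^d=\rho^{-d},
$$

which proves part 1.

*Part 2.* The laws used for Proposition 3.2 belong to the restricted model. In cell $(1,1)$ with $B=\{0\}$, we have $b=n$ and $a=nN^{-1/J}\le N^{1-1/J}$. The worst-case MSE is thus at least

$$
\frac{\sigma^2(1-2^{-1/J})^2}{1+\kappa}\,N^{-1+1/J}. \qquad ∎
$$

## C Proofs for general collections of effects

**Proof of Theorem 5.1.** Write $K=|\mathcal A|$ and $S=|\mathcal Z|$. First suppose $k<\infty$, and put $L=\{n/(1+n_0)\}^{1/(2^k-1)}\ge1$.

*Lower bound.* Fix a design. Let $R$ be its largest minimax risk over $\mathcal A$, and set $r=\sqrt{nR}/\sigma$. Let $v_j$ be the expected number of never-treated units with $Z_i\notin\mathcal Z_{j+1}$. Then $v_0=n_0$ and $v_k=n$.

Fix $1\le j\le k$. In each cell $(g,t)\in\mathcal A$, apply Proposition 3.2 with $B$ equal to the complement of $\phi_t(\mathcal Z_j)$. A unit with realized state in $B$ has $Z_i\notin\mathcal Z_j$, so $a\le v_{j-1}$. Consequently,

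$$
b\le v_{j-1}+r\sqrt{n(v_{j-1}+\kappa)} .
$$

Every never-treated unit with $Z_i\in\mathcal Z_j\setminus\mathcal Z_{j+1}$ is counted in $b$ for at least one cell. Summing over cells gives

$$
v_j-v_{j-1}\le Kv_{j-1}+Kr\sqrt{n(v_{j-1}+\kappa)} .
$$

With $y_j=(v_j+\kappa)/(n+\kappa)$, this implies $y_j\le(1+K+Kr)\sqrt{y_{j-1}}$. Iterating from $y_k=1$, as for (A.2), yields

$$
(1+K+Kr)^2\ge y_0^{-1/(2^k-1)}\ge\frac L{\max\{1,\kappa\}} .
$$

The left side is at most $8K^2(1+nR/\sigma^2)$, which proves the lower bound.

*Upper bound.* The *level* of a nonzero configuration is the largest $\ell$ for which it belongs to $\mathcal Z_\ell$. Put $w_\ell=nL^{-(2^{k-\ell}-1)}$ for $0\le\ell\le k$. Then

$$
1+n_0=w_0\le\dots\le w_k=n,\qquad w_\ell^2=nL\,w_{\ell-1}. \tag{C.1}
$$

Assign $n_0$ never-treated units to configuration $0$, and $\lceil w_\ell/(4S)\rceil$ to each configuration of level $\ell$. This uses at most $n/2+n/4+S\le n$ units. Assign the rest to one configuration of level $k$. The number $n_z$ of units at a configuration $z$ of level $\ell$ satisfies

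$$
w_\ell/(4S)\le n_z\le2w_\ell .
$$

Fix a cell in $\mathcal A$ and a configuration $z$ of level $\ell$, and let $h'=\phi_t(z^{-g})$. We claim that $N^1_{h'}\ge w_{\ell-1}/(4S)$, unless $\ell=1$, $n_0=0$, and $N^1_{h'}=0$.

- If $\ell\ge2$, a configuration in $\mathcal Z_{\ell-1}$ realizes $h'$, and the claim follows.
- If $\ell=1$ and $n_0\ge1$, then $z^{-g}\in\mathcal Z$ realizes $h'$. It carries at least $w_1/(4S)$ units if it is nonzero, and $n_0\ge w_0/2$ units otherwise.
- If $\ell=1$ and $n_0=0$, then $w_0=1$ and any positive count suffices.

Now write

$$
N^1_h-N^0_h=\sum_{z\ne0}n_z\left[\mathbf 1\{\phi_t(z)=h\}-\mathbf 1\{\phi_t(z^{-g})=h\}\right].
$$

We have $N^1_{\phi_t(z)}\ge n_z$. The Cauchy–Schwarz inequality, the claim, and (C.1) give

$$
\sum_{h:N^1_h>0}\frac{(N^1_h-N^0_h)^2}{N^1_h}\le S\sum_{z\ne0}(n_z+16SnL)\le17S^3nL .
$$

If $n_0\ge1$, then $U=0$. If $n_0=0$, only level-one configurations contribute to $U$, so $U^2\le4S^2w_1^2=4S^2nL$. Proposition 4.1 bounds the MSE by $(17S^3\sigma^2+4S^2M^2)L/n$.

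*Infinite depth.* The lower bound is immediate. The sets $\mathcal Z_j$ stabilize at a nonempty set $\mathcal Z_\infty$, and every counterfactual state of a member of this set is realized by a member of this set. Assign $n_0$ units to configuration $0$ and divide the rest as evenly as possible over $\mathcal Z_\infty$. Each member receives at least $n/(4S)$ units. Then $U=0$, and the same Cauchy–Schwarz step bounds the sum in (4.2) by $S(1+4S)n$. ∎

**Proof of Proposition 5.2.**

*Part 1.* Withholding a cohort removes at most one nonzero coordinate. By induction, every vector in $\{0,1\}^J$ with at least $j$ ones belongs to $\mathcal Z_j$. Hence $k\ge J$.

For the reverse inequality, we show that each $z\in\mathcal Z_j$ has a nonzero coordinate among its first $J-j+1$ coordinates. This holds for $j=1$. Suppose it holds for some $j\le J$, and put $t=J-j+1$. Assumption 2.1 gives $0\notin\phi_t(\mathcal Z_j)$. Since $(t,t)\in\mathcal A$, every $z\in\mathcal Z_{j+1}$ satisfies $\phi_t(z^{-t})\ne0$. It therefore has a nonzero coordinate among its first $t-1$. At $j=J$ this is impossible, so $\mathcal Z_{J+1}$ is empty.

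*Part 2.* Write $|z|=z_1+\dots+z_J$. We show by induction that

$$
\phi_J(\mathcal Z_j)=\{h\in\mathbb Z:d_j\le h\le d\}.
$$

This holds for $j=1$. Suppose it holds up to $j$. Because the $d_j$ increase, the latest constraint in the definition of $\mathcal Z_{j+1}$ implies the earlier ones. Hence

$$
\mathcal Z_{j+1}=\{z\in\mathcal Z:\ |z|-\max_gz_g\ge d_j\}.
$$

Among configurations with $|z|=h$, the largest value of $|z|-\max_gz_g$ is $h-\lceil h/J\rceil=\lfloor h(J-1)/J\rfloor$. This value is at least $d_j$ exactly when $h\ge d_{j+1}$, which completes the induction. Thus $\mathcal Z_j$ is nonempty exactly when $d_j\le d$. ∎
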